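# The Cost of Sybils under Population Uncertainty: Order-Optimal Reward Sharing and Bidding Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism must allocate one item, or one unit of reward, among players it cannot count. Each player can register extra identities at cost $c$ apiece. We determine, up to constant factors, the largest total payoff the players can keep in a symmetric Bayesian equilibrium. The optimum is over all anonymous mechanisms that never run a deficit and whose average deposit is at most a given $B\ge1$.

Values are i.i.d. on $[0,1]$ with an arbitrary law of positive mean. The number of players $N$ is log-concave, with mean $\lambda\ge4$ and $\mathbb E[\lambda/(N+1)]\le K$. The constants depend only on $K$ and the mean value. The optimum has order $\min\{1,\lambda c\}+\Phi$, where $\Phi$ is an explicit function of the value distribution, $\lambda$, and one hazard rate of the population.

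For a Poisson population, free identities and fixed $B$, the part of a common reward that can be distributed is $\Theta((\log\lambda/\lambda)^{1/2})$. With uniform private values, the best bidding ring keeps $\Theta((\log\lambda/\lambda)^{1/4})$ with side payments and $\Theta((\log\lambda/\lambda)^{1/3})$ without them. It keeps $O(\log\lambda/\lambda)$ if no member may ever make a loss.

## 1 Introduction

Airdrops, rebate schemes and bidding rings are all meant to leave a surplus with their participants. When names are cheap, a surplus attached to a name invites everybody to take a second one. Mazorra and Della Penna [9] measured the damage in dominant strategies: with $n$ players and free identities, at most a fraction $n/2^{n-1}$ of a reward can be distributed. They also formulated two Bayesian problems, the best reward distribution for a given prior on the number of players and the best Sybil-proof bidding ring.

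We solve both problems up to constant factors, for mechanisms that can hold deposits and for log-concave populations that meet a mild moment condition. One formula covers both. It also shows how the cost of an identity, information about the population, and the dispersion of values each contribute to welfare.

### 1.1 Simple Example

Suppose a unit reward is to be shared. If there are known to be exactly $n$ players, the mechanism can pay $1/n$ to each and cancel all payments if more than $n$ identities appear. Nothing is lost.

Now let the number of players be Poisson with mean $\lambda$. The optimal dominant-strategy rule of [9] distributes $\lambda e^{-\lambda/2}$ in expectation. Informally, one can do much better as follows. Give equal shares, charge a fee, and confiscate a deposit from everyone if the headcount exceeds $\lambda+t$. Take $t$ of order $\sqrt{\lambda\log\lambda}$, so that the expected confiscation is comparable to a share $1/\lambda$.

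One extra identity multiplies the probability of confiscation by about $1+t/\lambda$. Each identity can therefore be left a net profit of order $t/\lambda^2$ without making a second identity worthwhile. The total is of order $\sqrt{\log\lambda/\lambda}$. We prove that no mechanism with bounded deposits beats this order.

### 1.2 Related Literature

Sybil attacks were introduced in [3], and false-name bids were studied in [17]. Costly identities appear in [9, 16].

Most results on leaving surplus to anonymous players concern dominant strategies. Tsuruta et al. [15] study false-name-proof redistribution for a single item. Pan et al. [14] prove that the second-price auction is the only non-wasteful, symmetric, truthful and Sybil-proof mechanism with normalized payments. Sybil-proof contests and pro-rata games are analysed in [5, 7, 8, 9].

Bayesian Sybil-proofness was considered for VCG in [4]. The work closest to ours is the following.

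- In [9, 10], prior-optimal reward sharing without deposits is written as a linear program, which [10] solves numerically for small supports. It is also argued in [9] that some Sybil-proof ring improves on competitive bidding.
- Pan et al. [14] construct a Bayesian Sybil-proof lottery that bidders prefer to the second-price auction.
- Zeng [18] studies shill bidding with a random number of buyers, in the tradition of [13]. His objective is revenue.

To our knowledge, no earlier work determines the order of the optimal Bayesian welfare under population uncertainty.

Several of our ingredients are borrowed. The revelation principle with Sybils is from [14, 18]. Threshold lotteries as a way to protect bidders' surplus come from [6, 11], and the distinction between rings with and without transfers is from [11]. Fines on tail events go back to Mirrlees [12], and transfers with zero interim mean to [2]. That one player has little influence on a noisy aggregate is the theme of [1].

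### 1.3 Our contributions

All results concern the model of Section 2.

- We find the optimal welfare up to constant factors, for every value distribution, every identity cost, every deposit level $B\ge1$ and every regular population (Theorem 4).
- The upper bound covers all anonymous mechanisms and their symmetric equilibria. It allows wasting the item, burning money, paying losers, and using Sybils in equilibrium (Lemma 3 and Proposition 5).
- We give an explicit mechanism that attains the bound and withstands any number of Sybils with arbitrary reports. In it, players who do not want the item insure those who do (Proposition 6).
- For Poisson populations with free identities and bounded deposits, the surplus of every bidding ring vanishes as the market grows (Corollary 8). For uniform values we find the rate with and without side payments. Both rates are polynomially larger than that of any ex post individually rational mechanism, a class that contains the lottery of [14] (Theorem 9).

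### 1.4 Organization of the paper

Section 2 defines the model. Section 3 states the main theorem, describes the mechanism and gives examples. Section 4 treats bidding rings, and Section 5 concludes. The proofs are in the appendix.

### 1.5 Notation

We write $z_+=\max\{z,0\}$. A value $V\in[0,1]$ has law $F$ and mean $\mu>0$. We put
$$\bar F(s)=\Pr[V>s],\qquad G(s)=\mathbb E(V-s)_+=\int_s^1\bar F(u)\,du .$$
Logarithms are natural.

## 2 Sybil Games with Deposits

### 2.1 Preliminary

The number $N$ of real players has law $\mathcal D=(p_n)$ and mean $\lambda\ge4$. Players are risk neutral. Their values for a single item are i.i.d. with law $F$ and independent of $N$. The case $V\equiv1$ is reward distribution.

A player who is present faces $M$ rivals, where
$$q_m:=\Pr[M=m]=(m+1)p_{m+1}/\lambda .$$
Equivalently, $\mathbb E[Nf(N)]=\lambda\,\mathbb Ef(M+1)$.

**Definition 1.** The population is *$K$-regular* if $(p_n)$ is log-concave, its support is an interval, and $\mathbb E[\lambda/(N+1)]\le K$.

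If potential players are active independently, with arbitrary probabilities, the population is 1-regular. Indeed, its law is log-concave and
$$\mathbb E\frac1{N+1}=\int_0^1\mathbb Ez^N\,dz\le\int_0^1e^{-\lambda(1-z)}\,dz\le\frac1\lambda .$$
The same holds for a Poisson population.

For $L\ge4$, let $n^*$ be the least integer with $\Pr[M>n^*]\le1/L$. The *detection rate* at level $L$ is
$$\varepsilon_L=\Pr[M=n^*\mid M\ge n^*].$$
It measures how strongly one extra identity affects an alarm that honest play triggers with probability at most $1/L$.

### 2.2 Symmetric mechanisms with deposits

A direct mechanism accepts any finite list $w=(w_1,\dots,w_n)$ of reports from a set $\Theta\subseteq[0,1]$ of full $F$-measure. It assigns winning probabilities $x_i(w)\ge0$ and payments $t_i(w)\in\mathbb R$. These are measurable and treat identities symmetrically. For every list we require
$$\sum_ix_i(w)\le1,\qquad\sum_it_i(w)\ge0,\qquad t_i(w)\le d(w_i).$$
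The second condition forbids a deficit, and any excess is lost to the players. The function $d\ge0$ is the *deposit*, the most that a report can cost. We require $\mathbb E\,d(V)\le B$, where $B\ge1$. Deposits do not ration identities, since an attacker can post as many as she likes.

The first identity is free and each further one costs $c\ge0$. A player of value $v$ who reports $w_1,\dots,w_k$ against truthful rivals obtains
$$\Pi(v;w_1,\dots,w_k)=\mathbb E\sum_{i\le k}(vx_i-t_i)(w_1,\dots,w_k,V_1,\dots,V_M)-c(k-1).$$
Let $U(v)=\Pi(v;v)$, and let $X(v)$ be the winning probability of the single report $v$.

**Definition 2.** The mechanism is (Bayesian) *Sybil-proof* if $U(v)\ge0$ and $U(v)\ge\Pi(v;w_1,\dots,w_k)$ for all $k\ge1$ and all $v,w_1,\dots,w_k\in\Theta$. Its *welfare* is $\mathbf W=\lambda\,\mathbb EU(V)$, the expected total payoff of the players. We write $\mathrm{OPT}$ for the supremum of $\mathbf W$ over Sybil-proof mechanisms.

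Note that $\mathbf W\le1$. Restricting to direct mechanisms loses nothing.

**Lemma 3.** Take a symmetric Bayesian equilibrium of an anonymous, no-deficit mechanism with arbitrary messages and voluntary participation. Suppose the strategy of type $v$ never costs more than $d(v)$ in payments and identity costs, whatever the others do. Then some direct Sybil-proof mechanism with deposit $d$ has the same welfare.

If the first identity also costs $c$, as in [9], all identity costs can be counted as burnt payments. The upper bound for free identities then applies.

## 3 The Cost of Sybils

Let $\varepsilon=\varepsilon_{B\lambda}$, and define
$$\Phi=\sup_{s\ge0:\ \bar F(s)>0}\ \min\left\{\lambda G(s),\ \frac{G(s)}{\bar F(s)},\ \frac{\varepsilon}{\bar F(s)}\right\}.$$
To read this formula, think of a lottery among the players willing to pay a price $s$. The second term is the winner's mean surplus. The first term accounts for the chance that nobody is willing. The third term is the limit imposed by Sybils.

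**Theorem 4.** For every $K$-regular population with $\lambda\ge4$, every $F$ on $[0,1]$ with mean $\mu>0$, every $B\ge1$ and every $c\ge0$,
$$\kappa_1\big(\min\{1,\lambda c\}+\Phi\big)\ \le\ \mathrm{OPT}\ \le\ \kappa_2\big(\min\{1,\lambda c\}+\Phi\big).$$
Here $\kappa_1>0$ depends only on $\mu$, and $\kappa_2$ depends only on $\mu$ and $K$.

In particular, identity costs and information about the population contribute additively. Using both gains only a constant factor over using the better one.

### 3.1 Upper bound

**Proposition 5.** Under the assumptions of Theorem 4, every Sybil-proof mechanism satisfies
$$\mathbf W\le8\lambda c+(146+40K)\max\{\Phi,\varepsilon\}.$$

The proof averages over one family of attacks. Draw $k$ values from $F$, and let a player whose value is the largest of them report all $k$. On average the mechanism then sees an honest population with $k-1$ additional members. It can respond only to the headcount, and $\varepsilon$ limits that response.

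### 3.2 The insured pro-rata mechanism

Put $\eta=\mu/200$ and $T=1+4/\mu$, and let $\psi(z)=\max\{-T,\min\{z,T\}\}$. Fix a level $L\ge4$, with its threshold $n^*$, and a price $r$ such that
$$0<G(r)\le\eta^5\min\{\varepsilon_L,\ L/\lambda\}.\tag{1}$$
Call the market *thin* if $\lambda G(r)\le\eta^2$, and *thick* otherwise. Set $\beta=2\lambda G(r)/\eta$ in a thin market and $\beta=\lambda G(r)/\eta^3$ in a thick one.

The *claim* of a report $w\in[0,1]$ is $a(w)=(w-r)_+/\beta$. Let $Q$ be the total claim of $M$ truthful rivals. For $a\ge0$ define
$$\xi(a)=\mathbb E\frac a{1+a+Q},\qquad\tau(a)=\int_0^a(r+\beta z)\,\xi'(z)\,dz .$$
In a thick market, also put $\Lambda=\beta/(2-34\eta)$ and choose $b\ge0$ with $\mathbb E\,\psi(Q-Mb)=0$.

> **Insured pro-rata mechanism**
>
> 1. Receive reports $w_1,\dots,w_n$, and let $a_i=a(w_i)$.
> 2. Give the item to identity $i$ with probability $a_i/(1+\sum_la_l)$.
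> 3. In a thin market, charge $t_i=\tau(a_i)$.
> 4. In a thick market, charge
> $$t_i=\tau(a_i)+\Lambda(a_i-b)\,\psi\Big(\sum_{l\ne i}(a_l-b)\Big)+\frac\mu4La_i\Big(\mathbf 1\{n-1>n^*\}-\Pr[M>n^*]\Big).$$

The first term makes a single truthful report optimal. The other two terms have mean zero for a player with one identity.

The second term makes it expensive to split a claim. Claimants pay more when other claims are high, and identities with small claims take the opposite side of this bet. This insurance keeps the fluctuations from causing a deficit. It also creates a new attack, which is to add identities with zero claim. The third term stops that attack by watching the headcount.

**Proposition 6.** For a regular population and any $L\ge4$ and $r$ satisfying (1), this mechanism never runs a deficit and is Sybil-proof for all $c\ge0$. Its welfare is at least
$$\frac{\eta^3}{12}\min\{\lambda G(r),\ G(r)/\bar F(r)\}.$$
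Its deposit can be chosen so that $\mathbb E\,d(V)\le\max\{1,L/\lambda\}$ and $d\le1+2T+L/\beta$.

### 3.3 Examples

**Corollary 7.** Let $c=0$, fix $K$, and fix $F$ with $\bar F(1-\delta)=\Theta(\delta^\alpha)$ on $(0,1]$ for some $\alpha\ge0$. For $K$-regular populations,
$$\mathrm{OPT}=\Theta\big(\varepsilon^{1/(1+\alpha)}\big).$$
For fixed $B$ and $\lambda\to\infty$, this gives the following orders.

| Population | $\varepsilon$ | Common reward | Uniform values |
|---|---|---|---|
| Known size | $1$ | $1$ | $1$ |
| Poisson | $(\log\lambda/\lambda)^{1/2}$ | $(\log\lambda/\lambda)^{1/2}$ | $(\log\lambda/\lambda)^{1/4}$ |
| $p_n\propto(n+1)\rho^n$ | $1/\lambda$ | $1/\lambda$ | $\lambda^{-1/2}$ |

The Poisson rates can be attained with every deposit bounded by a constant. The last row holds uniformly in $B$.

In the last row the population is uncertain on the scale of its own mean, and no deposit level improves the order. The welfare $1/\lambda$ has the same order as in the simple costly-identity contest of [9, Proposition 1].

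## 4 Bidding Rings

As in [9, 11], a ring contains all bidders and controls their bids. It obtains the item at a reserve price of zero and allocates it internally. A ring is thus a mechanism in the sense of Section 2. By Lemma 3, our upper bound also covers other anonymous arrangements in any auction format, with the seller's revenue counted in $\sum_it_i$.

With verified identities, a free lottery earns the ring $\mu\Pr[N\ge1]$. Free identities destroy this profit.

**Corollary 8.** Fix $F$ and $B$. If the population is Poisson and $c=0$, then $\mathrm{OPT}\to0$ as $\lambda\to\infty$.

The rate depends on the contracts available to the ring. A ring has *no side payments* if $t_i\ge0$ for every list. It is *ex post individually rational* if $t_i\le w_ix_i$ for every list.

**Theorem 9.** Let the population be Poisson, the values uniform on $[0,1]$, $c=0$ and $B\ge1$ fixed. As $\lambda\to\infty$, the optimal welfare of a Sybil-proof ring is:

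1. $\Theta((\log\lambda/\lambda)^{1/4})$ in general;
2. $\Theta((\log\lambda/\lambda)^{1/3})$ among rings with no side payments;
3. between $\Omega(1/\lambda)$ and $O(\log\lambda/\lambda)$ among ex post individually rational rings.

Competitive bidding in a second-price auction yields $\Theta(1/\lambda)$. A ring can therefore improve on competition by a polynomial factor, but only if its members risk a loss.

## 5 Conclusions

For regular populations, the cost of Sybils is determined up to constants by $\lambda$, $c$, $F$ and a single hazard rate. The result has limitations. The mechanism uses both priors, and its truthful equilibrium need not be unique. Players with values below $r$ are indifferent about participating, and locked capital is assumed to be costless. The constant $\kappa_1$ is very small. We leave open the sharp constants, and whether a prior-free mechanism can attain these rates in every equilibrium.

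## A Appendix

### A.1 Regular populations

The sequence $(q_m)$ is log-concave, being a product of log-concave sequences. We use the standard consequences that $q_m/\Pr[M\ge m]$ is nondecreasing and $q_m/\Pr[M\le m]$ is nonincreasing, wherever they are defined. We also use
$$1-(1-p)^j\ge\tfrac12\min\{1,jp\}\qquad(0\le p\le1).\tag{2}$$

**Lemma 10.** For a regular population and $L\ge4$:

- (a) $\mathbb EM\le2\lambda$, $\ \mathbb E[M(M-1)]\le8\lambda^2$, and $\Pr[M\ge\lambda/4]\ge1/2$;
- (b) $\varepsilon_L\ge1/(3\lambda)$;
- (c) $L\Pr[n^*-j<M\le n^*]\ge\frac14\min\{j\varepsilon_L,L\}$ for every integer $j\ge0$.

*Proof.* (a) A log-concave variable $Z$ on the nonnegative integers has nondecreasing hazard rate. Hence $\Pr[Z\ge i+j]\le\Pr[Z\ge i]\Pr[Z\ge j]$. Summing over $i,j\ge1$ gives $\mathbb E[Z(Z-1)]\le2(\mathbb EZ)^2$. Apply this to $N$, using $\mathbb EM=\mathbb E[N(N-1)]/\lambda$, and then to $M$. For the last claim, note that
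$$\Pr[M+1\le\lambda/2]=\mathbb E[N;\,N\le\lambda/2]/\lambda\le1/2$$
and $\lambda/2-1\ge\lambda/4$.

(b) We have
$$\tfrac34\le\sum_{m\le n^*}q_m\le\varepsilon_L\sum_{m\ge0}\Pr[M\ge m]\le\varepsilon_L(2\lambda+1)\le\tfrac94\lambda\varepsilon_L .$$

(c) For $m\le n^*$ we have $\Pr[M\le m-1]\le(1-q_{n^*})\Pr[M\le m]$. By (2), the probability in question is at least $\frac12\Pr[M\le n^*]\min\{1,jq_{n^*}\}$. Finally, $Lq_{n^*}=L\varepsilon_L\Pr[M\ge n^*]\ge\varepsilon_L$. ∎

The next lemma limits how strongly a mechanism can react to the headcount.

**Lemma 11.** Let the population be $K$-regular, with $\varepsilon=\varepsilon_{B\lambda}\le1/4$. Suppose $-B\le y_n\le1/n$ for all $n\ge1$, and $\mathbb Ey_{M+1}\ge0$. Then for integers $1\le j\le1/\varepsilon$,
$$\lambda\,\mathbb E[y_{M+1}-y_{M+1+j}]\le(14+3K)j\varepsilon .$$

*Proof.* Put $L=B\lambda$ and $\theta=\varepsilon/(1-\varepsilon)\le4\varepsilon/3$. Let
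$$\Sigma=\sum_{m\ge1}\big(q_{m-1}-(1+\theta)q_m\big)_+ .$$
The ratios $q_m/q_{m-1}$ are nonincreasing. So either $\Sigma=0$, or for some $n$
$$\Sigma=\Pr[M\ge n]-(1+\theta)\Pr[M>n]=(1+\theta)\big(q_n-\varepsilon\Pr[M\ge n]\big).$$
This is positive only if $n>n^*$. In that case $q_n\le q_{n^*}/\Pr[M\le n^*]\le\frac43q_{n^*}$. Also $q_{n^*}=\theta\Pr[M>n^*]\le\theta/L$. Hence $\Sigma\le(4/3)^3\varepsilon/L\le5\varepsilon/(2L)$.

It follows that every sequence with $0\le z_m\le2B$ satisfies
$$\mathbb Ez_{M+1}\le(1+4\varepsilon/3)\,\mathbb Ez_M+5\varepsilon/\lambda .$$
Apply this to $z_m=1/(m+1)-y_{m+1}$ and to its shifts. With $\zeta_i=\lambda\,\mathbb Ez_{M+i}$ we get
$$\zeta_{i+1}+\tfrac{15}4\le(1+4\varepsilon/3)\big(\zeta_i+\tfrac{15}4\big),\qquad\zeta_0\le\lambda\,\mathbb E\frac1{M+1}\le1 .$$
Since $j\varepsilon\le1$, this gives $\zeta_j-\zeta_0\le\frac{19}4(e^{4j\varepsilon/3}-1)\le14j\varepsilon$.

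By regularity and Lemma 10(b),
$$\lambda\,\mathbb E\frac1{(M+1)(M+2)}\le\mathbb E\frac1{N+1}\le\frac K\lambda\le3K\varepsilon .\tag{3}$$
Thus $\lambda\,\mathbb E[\frac1{M+1}-\frac1{M+1+j}]\le3Kj\varepsilon$. Adding the two bounds proves the lemma. ∎

**Lemma 12.** For a Poisson population and $\log L=\Theta(\log\lambda)$, we have $\varepsilon_L=\Theta(\sqrt{\log\lambda/\lambda})$.

*Proof.* Here $M$ is Poisson with mean $\lambda$. The standard estimate $\log\Pr[M>\lambda+t]\sim-t^2/(2\lambda)$ holds for $\sqrt\lambda\ll t\ll\lambda$. It gives $n^*=\lambda+t$ with $t=\Theta(\sqrt{\lambda\log\lambda})$. Now
$$\frac1{\varepsilon_L}=\sum_{i\ge0}\prod_{l=1}^i\frac\lambda{n^*+l}.$$
Comparison with a geometric series bounds this by $n^*/t$. For large $\lambda$ we have $\lambda/t\le t$, so each term with $i\le\lambda/t$ is at least $(1+2t/\lambda)^{-\lambda/t}\ge e^{-2}$. Hence $\varepsilon_L=\Theta(t/\lambda)$. ∎

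### A.2 Proofs

**Proof of Lemma 3.** For each report $w$, run an independent copy of the equilibrium strategy of type $w$. Give the report the expected total allocation of its copy. Charge it the copy's expected payments and identity costs. This defines a direct mechanism with deposit $d$ and the same truthful payoffs.

A player making $k$ reports could have run the $k$ copies herself in the original game. If they use $l_1,\dots,l_k$ identities, her identity cost there would have been
$$c\Big(\sum_il_i-1\Big)_+\le c(k-1)+c\sum_i(l_i-1)_+ .$$
The right side is what she bears in the direct mechanism. So no deviation is profitable. ∎

**Proof of Proposition 5.** Let $\Psi=\max\{\Phi,\varepsilon\}\le1$. If $\varepsilon>1/4$, the claim follows from $\mathbf W\le1$. Otherwise let $j=\lfloor\Psi/\varepsilon\rfloor\ge1$ and $k=j+1$. Then $\Psi/2\le j\varepsilon\le\Psi$.

*Step 1: decomposition into thresholds.* Extend $U$ by setting $U(v)=\max\{0,\sup_{w\in\Theta}\Pi(v;w)\}$. This function is nonnegative, convex, nondecreasing and 1-Lipschitz. At each $w\in\Theta$, the number $X(w)$ is a subgradient. Hence there is a measure $\nu$ on $[0,1)$ with
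$$U(v)=U(0)+\int(v-s)_+\,d\nu(s),\qquad X(w)\ge\nu([0,w)).$$
Feasibility gives $\lambda\,\mathbb EX(V)\le1$. Therefore
$$\mathbf W=\lambda U(0)+\lambda\int G\,d\nu,\qquad\int d\nu\le1,\qquad\lambda\int\bar F\,d\nu\le1.\tag{4}$$

*Step 2: the attack.* Let $H(w)=\int_w^1\min\{1,j\bar F(s)\}\,ds$. For i.i.d. values $V_1,V_2,\dots$, let $V^*=\max_{i\le k}V_i$. Run the mechanism on $V_1,\dots,V_n$ and define
$$y_n=\mathbb E[V_1x_1-t_1],\qquad h_n=\mathbb E[x_1H(V_1)],\qquad g_n=\mathbb E[x_1(V^*-V_1)],$$
the last for $n\ge k$. By symmetry and the constraints on the mechanism, $-B\le y_n\le1/n$ and $0\le h_n\le1/n$. Moreover,
$$\mathbb Ey_{M+1}=\mathbb EU(V)\ge0,\qquad\mathbb Eh_{M+1}=\mathbb E[X(V)H(V)].$$
A player of value $V^*$ cannot gain by reporting $V_1,\dots,V_k$. Averaging this constraint and dividing by $k$ gives
$$\mathbb E[y_{M+k}+g_{M+k}]\le\tfrac1k\,\mathbb EU(V^*)+c.\tag{5}$$

*Step 3: comparing $g_n$ with $h_n$.* Let $\hat F(s)$ be the fraction of the $n$ reports that exceed $s$. Let $\pi(s)$ be the fraction of $j$-subsets of $\{2,\dots,n\}$ that contain a report above $s$. Since $x_1$ is symmetric in the other reports,
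$$g_n=\mathbb E\Big[x_1\int_{V_1}^1\pi(s)\,ds\Big].$$
For $s\ge V_1$ we have $\pi(s)\ge1-(1-\hat F(s))^j\ge\frac12\min\{1,j\hat F(s)\}$. We also have
$$\min\{1,j\bar F\}\le2\min\{1,j\hat F\}+j(\bar F-2\hat F)_+ .$$
Therefore $h_n\le4g_n+j\,\mathbb E[x_1R]$, where $R=\int_0^1(\bar F-2\hat F)_+\,ds$.

Where $\bar F>0$ we have $(\bar F-2\hat F)_+\le(\hat F-\bar F)^2/\bar F$, and the right side has mean at most $1/n$. So $\mathbb ER\le1/n$. As $R$ is symmetric and $\sum_ix_i\le1$, we get $\mathbb E[x_1R]\le1/n^2$. Thus
$$g_n\ge\frac{h_n}4-\frac j{4n^2}.$$
Insert this in (5). Apply Lemma 11 to both $y$ and $h$, and bound $\lambda\,\mathbb E(M+k)^{-2}$ by (3). Since $\frac54(14+3K)+\frac34K\le18+5K$, we obtain
$$\lambda\Big(\mathbb EU(V)-\tfrac1k\mathbb EU(V^*)+\tfrac14\mathbb E[X(V)H(V)]\Big)\le\lambda c+(18+5K)\Psi.\tag{6}$$

*Step 4: the contribution of each threshold.* By Step 1, the bracket in (6) is at least $U(0)/2+\int\Delta\,d\nu$, where
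$$\Delta(s)=G(s)-\tfrac1k\mathbb E(V^*-s)_++\tfrac14\mathbb E[H(V);\,V>s].$$
Write $p=\bar F(u)$ and $p'=\bar F(s)$, so that $p\le p'$ for $u\ge s$. Then
$$\Delta(s)=\int_s^1\Big(p-\frac{1-(1-p)^k}k+\frac14\min\{1,jp\}(p'-p)\Big)\,du .$$
For a binomial variable $Z$ with parameters $k$ and $p$,
$$p-\frac{1-(1-p)^k}k=\frac{\mathbb E(Z-1)_+}k\ge\frac{\mathbb E[Z;\,Z\ge2]}{2k}=\frac p2\big(1-(1-p)^j\big)\ge\frac p4\min\{1,jp\}.$$
The integrand is therefore at least $\frac14p'\min\{1,jp\}\ge\frac14p\min\{1,jp'\}$. Hence
$$\Delta(s)\ge\tfrac14G(s)\min\{1,j\bar F(s)\}.$$

Let $I=\{s:\bar F(s)\ge\varepsilon/\Psi\}$. On $I$ we have $j\bar F\ge1/2$, so (6) yields
$$\lambda U(0)+\lambda\int_IG\,d\nu\le8\lambda c+8(18+5K)\Psi .$$
Outside $I$, either $G(s)=0$ or $\varepsilon/\bar F(s)>\Phi$. In the second case the definition of $\Phi$ forces $\min\{\lambda G,G/\bar F\}\le\Phi$. In both cases $\lambda G\le\Phi(1+\lambda\bar F)$. By (4), these thresholds contribute at most $2\Phi$ to $\mathbf W$. ∎

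**Proof of Proposition 6.** Write $G=G(r)$. Since $G\ge\mu-r$, condition (1) gives $r\ge\mu/2$. Every claim satisfies $\beta a_i\le1-r$, so
$$0\le\tau(a_i)\le\xi(a_i)\le\min\{1,a_i\}.$$
By Lemma 10(a), $\mathbb EQ\le2\lambda G/\beta\le\eta$. The derivative $\xi'(a)=\mathbb E[(1+Q)/(1+Q+a)^2]$ is decreasing and lies in $(0,1]$.

*Step 1: the base payoff.* For every $A\ge0$,
$$v\xi(A)-\tau(A)=\int_0^A(v-r-\beta z)\,\xi'(z)\,dz\ \le\ u(v):=\beta\int_0^{a(v)}\xi(z)\,dz,\tag{7}$$
with equality at $A=a(v)$. We show below that $U=u$.

A player whose claims sum to $A$ wins with probability $\xi(A)$. For Sybil-proofness it therefore suffices to show that her expected payment is at least $\min\{\tau(A),1\}$.

*Step 2: thin markets.* Here $\beta\le2\eta$. Using $a(V)^2\le a(V)/\beta$ and Lemma 10(a), we get $\mathbb EQ^2\le\eta/\beta+2\eta^2$. Hence $\beta\,\mathbb E(1+Q)^2\le7\eta\le2r$.

It follows that $f(Q)=(1+Q)(\beta(1+Q)-2r)$ has $\mathbb Ef(Q)\le0$. This function changes sign only at $1+Q=2r/\beta$, from negative to positive. So for all $a\ge0$,
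$$\tau''(a)=\beta\xi'(a)+(r+\beta a)\xi''(a)\le\mathbb E\frac{f(Q)}{(1+Q+a)^3}\le\frac{\mathbb Ef(Q)}{(2r/\beta+a)^3}\le0 .$$
Thus $\tau$ is concave with $\tau(0)=0$, and $\sum_i\tau(a_i)\ge\tau(A)$. The mechanism is Sybil-proof with $U=u$. Its payments lie in $[0,1]$, so there is no deficit and $d\equiv1$ works.

*Step 3: estimates for thick markets.* Here $\beta>1/\eta$, so every claim is at most $\eta$. For $z\le\eta$, Jensen's inequality gives $\xi'(z)\ge(1+2\eta)^{-2}\ge1-4\eta$. Hence
$$\tau(a_i)\ge(1-4\eta)\big(ra_i+\beta a_i^2/2\big).\tag{8}$$

The map $b\mapsto\mathbb E\psi(Q-Mb)$ is continuous, nonnegative at $0$, and negative for large $b$. So the required $b$ exists. From $\psi(Q-Mb)\le Q-\min\{Mb,T\}$ and Lemma 10(a),
$$\tfrac12\min\{\lambda b/4,\,T\}\le\mathbb EQ .$$
Since $T>2\eta$, this gives $b\le8\,\mathbb EQ/\lambda$. Therefore
$$\Lambda b\le\beta b\le16G,\qquad b\,\mathbb EM\le16\eta.\tag{9}$$

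Let $Y=Q-Mb$ and $\bar\psi(z)=\mathbb E\psi(z+Y)$. This function is nondecreasing and 1-Lipschitz, with $|\bar\psi|\le T$ and $\bar\psi(0)=0$. By (9) and Markov's inequality, $\Pr[|Y|\le1]\ge1-17\eta$. So
$$\bar\psi(z)\ge(1-17\eta)z\qquad(0\le z\le4/\mu).\tag{10}$$
For a single identity, the last two terms of $t_i$ have mean zero. Hence $U=u$.

*Step 4: no deficit.* Take any list of $n$ reports, and let $Z=\sum_ia_i-(n-1)b$. Since $\psi(Z)-a_i\le\psi(Z-a_i)\le\psi(Z)$,
$$\sum_i(a_i-b)\psi(Z-a_i)\ge(Z-b)\psi(Z)-\sum_ia_i^2 .$$
The product $(Z-b)\psi(Z)$ is negative only if $0<Z<b$. It is then at least $-bZ\ge-b\sum_ia_i$. The third term of $t_i$ is at least $-\mu a_i/4$. With (8) this gives
$$\sum_it_i\ge\sum_ia_i\Big[(1-4\eta)\Big(r+\frac{\beta a_i}2\Big)-\Lambda a_i-\Lambda b-\frac\mu4\Big].$$
We have $(1-4\eta)r\ge\mu/2-2\eta$ and $\Lambda b\le16\eta^5\le\eta$. Since $\Lambda\le(1+34\eta)\beta/2$ and $\beta a_i\le1$, we also have
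$$\Lambda a_i-(1-4\eta)\beta a_i/2\le19\eta .$$
Each bracket is therefore at least $\mu/4-22\eta>0$.

*Step 5: Sybil-proofness in thick markets.* Consider a player with $k=j+1\ge2$ claims $a_1,\dots,a_k$. Let $A$ be their sum, and let $A_i=A-a_i$. The second terms of her payments have total mean
$$\Lambda\sum_i(a_i-b)\,\bar\psi(A_i-jb).$$
We use two bounds:
$$\bar\psi(A_i-jb)\ge\bar\psi(A_i)-\min\{jb,2T\},\qquad b\sum_i\bar\psi(A_i-jb)\le A\min\{jb,2T\}.$$
The first follows from the properties of $\bar\psi$. In the second, the left side is nonpositive if $jb\ge A$. Otherwise it is at most $b\sum_iA_i=jbA$, and also at most $bkT\le2jbT\le2AT$. So the second terms have total mean at least
$$\Lambda\sum_ia_i\bar\psi(A_i)-2\Lambda A\min\{jb,2T\}.\tag{11}$$

By Lemma 10(c), the third terms have total mean
$$\frac\mu4LA\Pr[n^*-j<M\le n^*]\ge\frac\mu{16}A\min\{j\varepsilon_L,L\}.$$
This covers the negative part of (11), because (1) and (9) give
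$$2\Lambda b\le32\eta^5\varepsilon_L\le\frac{\mu\varepsilon_L}{16},\qquad4\Lambda T\le\frac{20\beta}\mu\le\frac{20\eta^2L}\mu\le\frac{\mu L}{16}.$$
Her expected payment is therefore at least
$$\sum_i\tau(a_i)+\Lambda\sum_ia_i\bar\psi(A_i).\tag{12}$$

If $A>4/\mu$, then (8) shows that (12) is at least $(1-4\eta)rA\ge1$.

If $A\le4/\mu$, then (10) shows that (12) is at least
$$\sum_i\tau(a_i)+\frac\beta2\Big(A^2-\sum_ia_i^2\Big).$$
Since $\tau''\le\beta$, the function $\beta z^2/2-\tau(z)$ is convex. It vanishes at $0$, so it is superadditive. The last display is therefore at least $\tau(A)$. By Step 1, the mechanism is Sybil-proof.

*Step 6: deposits in thick markets.* For $a=a(w)$, take $d(w)=\tau(a)+\beta T(a+b)+La$. This bounds the payment on every list. By (9), $d\le1+2T+L/\beta$. Since $\mathbb Ea(V)=\eta^3/\lambda$,
$$\mathbb E\,d(V)\le\eta^3/\lambda+17TG+\eta^3L/\lambda\le\max\{1,L/\lambda\}.$$

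*Step 7: welfare.* In both kinds of market, Jensen's inequality gives
$$\xi(z)\ge\frac z{1+z+\mathbb EQ}\ge\frac{\min\{z,1\}}3 .$$
Let $\delta=G/\bar F(r)=\mathbb E[V-r\mid V>r]$. Since $u$ is convex,
$$\mathbf W\ge\lambda\bar F(r)\,u(r+\delta)\ge\lambda\bar F(r)\,\frac\delta2\,\xi\Big(\frac\delta{2\beta}\Big)\ge\frac16\min\Big\{\lambda G,\ \frac{\lambda G}{2\beta}\,\delta\Big\}.$$
The claim follows from $\lambda G/\beta\ge\eta^3$. ∎

**Proof of Theorem 4.** Taking $s=0$ shows that $\Phi\ge\min\{\mu,\varepsilon\}\ge\mu\varepsilon$. The upper bound now follows from Proposition 5 and $\mathbf W\le1$.

For the lower bound, take $L=B\lambda$, and let $r_0$ solve $G(r_0)=\eta^5\varepsilon$. Every $s\ge r_0$ with $\bar F(s)>0$ satisfies (1). Proposition 6 applies at such a price and gives average deposit at most $B$.

For $s<r_0$, the minimum in the definition of $\Phi$ is at most $\min\{1,\varepsilon/\bar F(r_0)\}$. By Lemma 10(b), this is at most
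$$3\eta^{-5}\min\{\lambda G(r_0),\ G(r_0)/\bar F(r_0)\}.$$
Hence $\mathrm{OPT}\ge\eta^8\Phi/36$.

Next, consider the mechanism with $x_i=\min\{c,1/n\}$ and no payments. Each extra identity brings at most $c$ and does not help the first identity, so this mechanism is Sybil-proof. Markov's inequality gives $\Pr[M+1\le9\lambda/2]\ge1/2$. Its welfare is therefore
$$\lambda\mu\,\mathbb E\min\Big\{c,\frac1{M+1}\Big\}\ge\frac\mu9\min\{1,\lambda c\}.$$
The better of the two mechanisms gives the lower bound. ∎

**Proof of Corollary 7.** At $s=1-\delta$, the three terms defining $\Phi$ have orders $\lambda\delta^{1+\alpha}$, $\delta$ and $\varepsilon\delta^{-\alpha}$. The minimum of the last two is at most $\varepsilon^{1/(1+\alpha)}$, with equality at $\delta=\varepsilon^{1/(1+\alpha)}$. At that point the first has order $\lambda\varepsilon\ge1/3$. This proves the formula.

If $N$ is known, then $\varepsilon=1$. The Poisson row follows from Lemma 12. In the last row, $\lambda=2\rho/(1-\rho)$ and $\mathbb E[1/(N+1)]=1-\rho\le2/\lambda$, so the population is 2-regular. Since $q_{m+1}/q_m\ge\rho$, we have $\varepsilon\le1-\rho\le2/\lambda$ for every $B$. Lemma 10(b) gives the matching lower bound.

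For bounded deposits in the Poisson case, take $L=C\sqrt{\lambda\log\lambda}$, with a constant $C$ large enough that $L\ge\lambda\varepsilon_L$. Choose $r$ with $G(r)=\eta^5\varepsilon_L$. For large $\lambda$ the market is thick and $\beta=\eta^2\lambda\varepsilon_L$, so $L/\beta=O(1)$. Proposition 6 then gives bounded deposits and welfare $\Omega(\varepsilon_L^{1/(1+\alpha)})$. ∎

**Proof of Corollary 8.** Let $\bar v$ be the top of the support of $F$, and let $0<\delta<\bar v$. Splitting the thresholds at $\bar v-\delta$ gives
$$\Phi\le\max\{\delta,\ \varepsilon/\bar F(\bar v-\delta)\}.$$
By Lemma 12, $\varepsilon\to0$. Since $\delta$ is arbitrary, Theorem 4 gives the claim. ∎

**Proof of Theorem 9.** Part 1 is in Corollary 7. We take $\lambda$ large throughout.

*Common setup.* For $1\le m\le\lambda$, put $s=1-m/\lambda$ and $S(m)=\lambda\int_s^1U(v)\,dv$. Then $\mathbf W=S(\lambda)$ and $S'(m)=U(s)$. Since $U'=X$ almost everywhere and $\lambda\int_0^1X\le1$,
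$$S(m)-mS'(m)=\lambda\int_s^1X(v)(1-v)\,dv\le m/\lambda.\tag{13}$$

The number $Z$ of rivals with values above $s$ is Poisson with mean $m$. It is independent of the rivals below $s$. Let $y_n$ be the expected payoff of one of $n$ truthful identities drawn uniformly from $(s,1]$, in the presence of the rivals below $s$. Then $\mathbb Ey_{Z+1}=S(m)/m$ and $y_n\ge-B\lambda$.

In both restricted classes, the truthful payoffs of any set of identities sum to at most 1. Hence $y_n\le1/n$.

Draw two values uniformly from $(s,1]$, and let a player with the larger value report both. This gives $\mathbb EU(\max)\ge2\,\mathbb Ey_{Z+2}$. Therefore
$$S'(m)\le\mathbb EU(\min)\le2\,\mathbb E[y_{Z+1}-y_{Z+2}]=2\,\mathbb E\big[y_{Z+1}(1-Z/m)\big].\tag{14}$$

*Part 2, upper bound.* Let $m\ge m_0=\lambda^{2/3}(\log\lambda)^{1/3}$, and let $\theta=\sqrt{30\log\lambda/m}$. Since $\mathbb Ey_{Z+1}\ge0$,
$$\mathbb E|y_{Z+1}|\le2\,\mathbb E\frac1{Z+1}\le\frac2m .$$
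Chernoff's bound gives $\Pr[|Z-m|>\theta m]\le2\lambda^{-10}$. Applying Cauchy–Schwarz on this event, (14) yields
$$S'(m)\le4\theta/m+3B\lambda^{-4}.$$
Use (13) at $m_0$ and integrate from $m_0$ to $\lambda$. The result is
$$\mathbf W=O\big(m_0/\lambda+\sqrt{\log\lambda/m_0}\big)=O\big((\log\lambda/\lambda)^{1/3}\big).$$

*Part 2, lower bound.* Let $\delta=\delta_0(\log\lambda/\lambda)^{1/3}$, $s=1-\delta$ and $m=\lambda\delta$. Let $n^*$ and $\varepsilon'$ be the threshold and detection rate of a Poisson population of mean $m$, at level $L=m$. By Lemma 12, $\delta\le\varepsilon'/16$ if the constant $\delta_0$ is small enough.

Each report above $s$ buys a ticket, and a uniformly random ticket wins. Let $\chi=\mathbb E[1/(Z+1)]=(1-e^{-m})/m$. Each ticket pays
$$\chi\Big[s+\frac m4\Big(\mathbf 1\{\text{more than }n^*\text{ other tickets}\}-\Pr[Z>n^*]\Big)\Big]\in[0,1].$$
Other reports pay nothing.

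One ticket gives payoff $\chi(v-s)$. A player with $k\ge2$ tickets wins with probability at most $k\chi$. By Lemma 10(c), she pays at least $k\chi(s+\varepsilon'/16)\ge k\chi$ in expectation, so her payoff is nonpositive. The ring is therefore Sybil-proof. Its welfare is $m\chi\delta/2=\Theta(\delta)$.

*Part 3.* Now $0\le y_n\le1$. Let $m\ge m_0=96\log\lambda$, and let $\theta(m)=\sqrt{6\log\lambda/m}$. Since $\Pr[Z<(1-\theta)m]\le\lambda^{-3}$, (14) gives
$$S'(m)\le2\theta(m)S(m)/m+2\lambda^{-3}.$$
We have $\theta(m_0)=1/4$, so (13) gives $S(m_0)=O(\log\lambda/\lambda)$. Also $\int_{m_0}^\infty2\theta(m)\,dm/m=1$. Grönwall's inequality then yields
$$\mathbf W\le e\big(S(m_0)+2\lambda^{-2}\big)=O(\log\lambda/\lambda).$$

For the lower bound, the second-price auction is Sybil-proof and ex post individually rational. Its welfare is $\lambda\int_0^1(1-v)e^{-\lambda(1-v)}\,dv=\Theta(1/\lambda)$. ∎

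## References

1. N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92, 2000.
2. C. d'Aspremont and L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics* 11, 1979.
3. J. R. Douceur. The Sybil attack. *IPTPS*, 2002.
4. Y. Gafni, R. Lavi and M. Tennenholtz. VCG under Sybil (false-name) attacks: a Bayesian analysis. *AAAI*, 2020.
5. P. Garimidi, M. Neuder and T. Roughgarden. Beyond winner-take-all procurement auctions. arXiv:2603.27779, 2026.
6. J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
7. N. Johnson, T. Diamandis, A. Evans, H. de Valence and G. Angeris. Concave pro-rata games. 2022.
8. Y. Li, Z. Wang and J. Cartlidge. Sybil-proof allocation mechanisms for block-production rights: participation, concentration, and MEV capture. arXiv:2612.21054, 2026.
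9. B. Mazorra and N. Della Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.
10. B. Mazorra and N. Della Penna. Towards optimal prior-free permissionless rebate mechanisms, with applications to automated market makers & combinatorial orderflow auctions. arXiv:2306.17024, 2023.
11. R. P. McAfee and J. McMillan. Bidding rings. *American Economic Review* 82, 1992.
12. J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies* 66, 1999.
13. R. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory* 27, 1998.
14. M. Pan, B. Mazorra, C. Schlegel and A. Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485, 2024.
15. S. Tsuruta, M. Oka, T. Todo, Y. Kawasaki, M. Guo, Y. Sakurai and M. Yokoo. Optimal false-name-proof single-item redistribution mechanisms. *AAMAS*, 2014.
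16. L. Wagman and V. Conitzer. Optimal false-name-proof voting rules with costly voting. *AAAI*, 2008.
17. M. Yokoo, Y. Sakurai and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in internet auctions. *Games and Economic Behavior* 46, 2004.
18. H. Zeng. Identity-compatible auctions. arXiv:2511.00723, 2025.
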